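\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cM{\mathcal{M}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}

\begin{document}
\title{Admissibility of the Maximum Likelihood Estimator of Entropy and Power Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Maximum Likelihood Estimator (MLE) of the entropy of a distribution on $S$ letters is known to be suboptimal in the worst case because of its bias. We ask whether it can be improved at some distribution without being made worse at any other, under squared error loss.

We show that the bias can never be reduced on these terms. For every alphabet size $S$ and sample size $n$, an estimator whose risk nowhere exceeds that of the MLE is at least as biased as the MLE \emph{at every distribution}. In particular, it needs $n\gg S$ observations to be consistent, although $n\gg S/\ln S$ suffice for unrestricted estimators. We then locate the threshold for admissibility: there are constants $c,C>0$ such that the MLE is admissible when $n\le cS$ and inadmissible when $n\ge CS$. Thus the empirical entropy cannot be dominated when it is badly undersampled, and can be dominated when it is accurate. The bias theorem and the threshold also hold for the power sums $\sum_i p_i^\alpha$ with $0<\alpha\le2$, $\alpha\neq1$.

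The proofs rest on the observation that multiplication by the MLE, in the Bernstein basis, generates a semigroup of positive linear operators.
\end{abstract}

\section{Introduction}

The Shannon entropy and the power sums of a distribution $P=(p_1,\ldots,p_S)$,
\begin{equation}
H(P)\triangleq-\sum_{i=1}^S p_i\ln p_i,\qquad F_\alpha(P)\triangleq\sum_{i=1}^S p_i^\alpha,
\end{equation}
are commonly estimated by evaluating them at the empirical distribution $P_n$ of $n$ i.i.d.\ observations. This gives the Maximum Likelihood Estimator (MLE). Following Paninski~\cite{Paninski}, Jiao, Venkat, Han, and Weissman~\cite{MLE} determined its worst case squared error up to constants. The MLE needs $n\gg S$ observations for $H$, and $n\gg S^{1/\alpha}$ for $F_\alpha$ with $\alpha<1$. In both cases the obstacle is bias, and estimators with smaller bias save a factor $\ln S$~\cite{VV,Minimax,WY}.

These results compare estimators at their least favorable distributions. They do not say whether the MLE can be replaced by an estimator that is \emph{better somewhere and worse nowhere}. When $n\ll S$, such an estimator seems sure to exist. The bias of the empirical entropy has a known sign, it can be far larger than the standard deviation, and a sample full of singletons reveals that it is large. One expects to be able to correct the estimate on such samples and leave it alone on the others.

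We prove that this cannot be done. Our results hold for $H$ and for $F_\alpha$ with $0<\alpha\le2$, $\alpha\ne1$.
\begin{itemize}
\item For all $S$ and $n$, an estimator that is less biased than the MLE at even one distribution has strictly larger risk than the MLE at some distribution.
\item When $n\le cS$, every estimator other than the MLE has strictly larger risk at some distribution. Hence the MLE is admissible.
\item When $n\ge CS$, and also when $n\in\{3S,4S,5S,\ldots\}$, the MLE is inadmissible. By the first result, every improvement increases the bias.
\end{itemize}
The dimension therefore acts in the opposite direction from Stein's phenomenon. For a fixed large sample size, the MLE is inadmissible on small alphabets and admissible on large ones.

The closest earlier result we know of is due to Brown, Chow, and Fong~\cite{BCF}. They showed that the MLE of the binomial variance is admissible for $n\le5$ and inadmissible for $n\ge6$, which is the case $S=2$, $\alpha=2$ of our problem. Johnson~\cite{Johnson} and Brown~\cite{Brown81} characterized admissible rules on finite sample spaces in terms of Bayes rules. For large alphabets, Hao and Orlitsky~\cite{HO} constructed estimators that compete at every distribution with the MLE based on a logarithmically larger sample, up to an additive error. Our results show that some slack is unavoidable in a comparison of risks, even against the MLE with the same sample size.

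Two classical ideas lie behind our method. Hodges and Lehmann~\cite{HL} proved admissibility by turning domination into an inequality for the mean function of the competitor. Brown~\cite{Brown71} and Johnstone~\cite{Johnstone} related admissibility for normal and Poisson means to the recurrence of Markov processes. In our problem the inequality for the mean function is governed by a stable process acting on the logarithms of the probabilities.

Section~\ref{sec.prelim} fixes notation and Section~\ref{sec.main} states the results. Section~\ref{sec.ideas} develops the tools, and Sections~\ref{sec.inad}--\ref{sec.ad} prove the theorems. The appendix contains the proofs of four auxiliary lemmas.

\section{Preliminaries}\label{sec.prelim}

Let $\cM_S$ be the set of distributions on $S\ge2$ letters. We call the point masses its \emph{vertices}, and the distributions of full support its \emph{interior}. The vector of counts is $X=nP_n$.

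Fix $\alpha\in(0,2]$. We write $F=F_\alpha$ if $\alpha\ne1$, and $F=H$ if $\alpha=1$. An estimator $\hat F$ may be randomized and may depend on $S$. Its risk is $R_P(\hat F)=\bE_P(\hat F-F(P))^2$. We say that $\hat F$ is \emph{never worse than the MLE} if
\begin{equation}
R_P(\hat F)\le R_P(F(P_n))\qquad\text{for all }P\in\cM_S.
\end{equation}
The MLE is \emph{inadmissible} if some such estimator has strictly smaller risk at some $P$, and \emph{admissible} otherwise.

It is convenient to rescale the functional. For $y\ge0$ let
\begin{equation}
\kappa(y)\triangleq\begin{cases}\dfrac{y^\alpha-y}{\alpha-1}&\alpha\ne1,\\[6pt] y\ln y&\alpha=1,\end{cases}
\qquad\text{and put}\qquad \Phi(P)\triangleq\sum_{i=1}^S\kappa(np_i).
\end{equation}
Then $\Phi$ is an affine function of $F$, strictly decreasing for $\alpha\le1$ and strictly increasing for $\alpha>1$. Estimating $F$ and estimating $\Phi$ are therefore equivalent problems, and we use the same notation $R_P$ for both.

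The function $\kappa$ is strictly convex, with $\kappa(0)=\kappa(1)=0$, $\kappa'(1)=1$ and $\kappa''(y)=\alpha y^{\alpha-2}$. Since $(y^a-1)/a$ is nondecreasing in $a$, we have $\kappa(y)\le y^2-y$. Consequently
\begin{equation}\label{eqn.phibound}
\Phi(P)\le-n\big(1-n\max_ip_i\big).
\end{equation}

Let $\psi(z)\triangleq\kappa(z)-z+1$. It is positive for $z\neq1$, and
\begin{equation}\label{eqn.psi}
\psi(1)=\psi'(1)=0,\qquad\psi''(1)=\alpha,\qquad\psi(0)=1,\qquad\psi(z)\le(z-1)^2.
\end{equation}
With $\lambda=n/S$, the identity $\kappa(\lambda z)=\lambda^\alpha\kappa(z)+z\kappa(\lambda)$ gives
\begin{equation}\label{eqn.scaling}
\Phi(P)=\lambda^\alpha\Psi_S(P)+S\kappa(\lambda),\qquad\Psi_S(P)\triangleq\sum_{i=1}^S\psi(Sp_i).
\end{equation}

\emph{Notation:} For nonnegative vectors, $p^y=\prod_ip_i^{y_i}$ with $0^0=1$, and $|p|=\sum_ip_i$. Products of vectors are taken coordinatewise. We write $a\wedge b=\min\{a,b\}$. Constants implied by $\gtrsim$, $\lesssim$ and $\asymp$ may depend on $\alpha$.

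\section{Main results}\label{sec.main}

\subsection{Bias of estimators that are never worse than the MLE}

\begin{theorem}[Bias]\label{thm.bias}
Let $S\ge2$, $n\ge1$ and $0<\alpha\le2$, and suppose that $\hat F$ is never worse than the MLE. Then, for every $P\in\cM_S$,
\begin{align}
\bE_P\hat F&\le\bE_PF(P_n)\le F(P)&&\text{if }0<\alpha\le1,\\
\bE_P\hat F&\ge\bE_PF(P_n)\ge F(P)&&\text{if }1<\alpha\le2.
\end{align}
In each line the first inequality is strict unless $\hat F=F(P_n)$ almost surely under $P$.
\end{theorem}

The second inequality in each line is Jensen's. The theorem implies that $R_P(\hat F)$ is at least the squared bias of the MLE, so that the gain at $P$ is at most $\mathsf{Var}_P(F(P_n))$. The largest absolute bias of the MLE is bounded from below in~\cite{MLE} by
\begin{itemize}
\item $(S-1)/(2n)$ for $H$, when $n\ge15S$;
\item $\alpha(1-\alpha)(S-1)(1-1/n)/(6n^\alpha)$ for $0<\alpha<1$, when $n\ge S$;
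\item a positive multiple of $n^{1-\alpha}$ for $1<\alpha<3/2$, when $S\ge n$ and $n$ is large.
\end{itemize}
This proves the following corollary.

\begin{corollary}\label{cor.rates}
In these three ranges, every estimator that is never worse than the MLE satisfies, respectively,
\begin{equation}
\sup_{P\in\cM_S}R_P(\hat F)\gtrsim\frac{S^2}{n^2},\qquad
\sup_{P\in\cM_S}R_P(\hat F)\gtrsim\frac{S^2}{n^{2\alpha}},\qquad
\sup_{P\in\cM_S}R_P(\hat F)\gtrsim\frac{1}{n^{2(\alpha-1)}}.
\end{equation}
\end{corollary}

Since the largest bias is nondecreasing in $S$, such estimators have the same sample complexity as the MLE. Table~\ref{table.summary} compares them with unrestricted estimators.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
&All estimators \cite{VV,Minimax,WY}&Never worse than the MLE\\ \hline
$H$: sample size for consistency&$n\gg S/\ln S$&$n\gg S$\\ \hline
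$F_\alpha$, $0<\alpha<1$: sample size for consistency&$n\gg S^{1/\alpha}/\ln S$&$n\gg S^{1/\alpha}$\\ \hline
$F_\alpha$, $1<\alpha<\frac32$: best worst case risk, $S\gtrsim n\ln n$&$(n\ln n)^{-2(\alpha-1)}$&$n^{-2(\alpha-1)}$\\ \hline
\end{tabular}
\caption{The logarithmic gain over the MLE requires losing to it at some distribution}
\label{table.summary}
\end{table}

\subsection{Admissibility of the MLE}

\begin{theorem}[Admissibility]\label{thm.ad}
For every $0<\alpha\le2$ there is $c_\alpha>0$ such that the MLE is admissible whenever $n\le c_\alpha S$. In this range, any estimator that is never worse than the MLE equals it almost surely under every $P$.
\end{theorem}

\begin{theorem}[Inadmissibility]\label{thm.inad}
For every $0<\alpha\le2$ there is $C_\alpha<\infty$ such that the MLE is inadmissible whenever
\begin{enumerate}
\item $n/S$ is an integer and $n\ge3S$, or
\item $n\ge C_\alpha S$.
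\end{enumerate}
In both cases some estimator has strictly smaller risk than the MLE throughout the interior of $\cM_S$, and the same risk elsewhere.
\end{theorem}

The threshold has order $S$ for every $\alpha$. For entropy it agrees with the threshold for consistency. We do not determine what happens between $c_\alpha S$ and $C_\alpha S$ apart from the multiples of $S$ above, and our value of $c_\alpha$ is very small. The proofs of Theorems~\ref{thm.bias} and~\ref{thm.ad} do not extend to $\alpha>2$, where there is no stable process.

\begin{remark}
The theorems concern exact domination, and the unavoidable loss can be tiny. Suppose that an entropy estimator $T$ has absolute bias at most $b$, and moves by at most $\Delta$ when one observation is changed. Let
\[
\hat H=\max\{H(P_n),\,(T-2b)\wedge\ln S\}.
\]
Its risk is at most $9b^2+\mathsf{Var}(T)+\mathsf{Var}(H(P_n))$. It is at least as close to $H(P)$ as the MLE unless $T>H(P)+2b$. By McDiarmid's inequality, its risk therefore exceeds that of the MLE by at most $(\ln S)^2\exp(-2b^2/(n\Delta^2))$.

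For $n\asymp S$ one can take $b\asymp1/\ln n$ and $\Delta\lesssim n^{-0.9}$~\cite{ADOS}. Thus, at $n=\lfloor c_1S\rfloor$ with $S$ large, an excess risk of $\exp(-n^{0.7})$ is enough to attain the minimax rate. An excess risk of zero forces the estimator to be the MLE, which is inconsistent there.
\end{remark}

\section{Fundamental ideas of the analysis}\label{sec.ideas}

\subsection{The risk difference}

A \emph{generalized form} is a finite sum $\varphi(p)=\sum_yc_yp^y$ with real coefficients and with exponents $y\in[0,\infty)^S$, $|y|=n$. It is continuous and homogeneous of degree $n$ on $[0,\infty)^S$. We call it a \emph{form} if all its exponents are integers. Define
\begin{equation}
\varphi^\sharp(p)\triangleq\sum_y|c_y|p^y,\qquad
\cG\varphi(p)\triangleq\sum_yc_y\Phi(y/n)p^y,\qquad
\cL\varphi(P)\triangleq\Phi(P)\varphi(P)-\cG\varphi(P),
\end{equation}
the last for $P\in\cM_S$. By~\eqref{eqn.scaling},
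\begin{equation}\label{eqn.Lpsi}
\cL\varphi(P)=\lambda^\alpha\sum_yc_y\big(\Psi_S(P)-\Psi_S(y/n)\big)P^y.
\end{equation}

\begin{lemma}\label{lemma.risk}
Let $T$ be an estimator of $\Phi(P)$ with finite risk. Then $w(P)=\bE_P[T-\Phi(P_n)]$ is a form, and
\begin{equation}\label{eqn.risk}
R_P(T)-R_P(\Phi(P_n))=\bE_P(T-\Phi(P_n))^2-2\cL w(P).
\end{equation}
\end{lemma}

\begin{proof}
By sufficiency, $g(x)=\bE[T-\Phi(P_n)\mid X=x]$ does not depend on $P$. Hence $w(P)=\sum_x\binom nx g(x)P^x$, where $\binom nx$ is the multinomial coefficient, and
\[
\bE_P\big[(T-\Phi(P_n))\,\Phi(P_n)\big]=\cG w(P).
\]
Now expand the square of $(T-\Phi(P_n))+(\Phi(P_n)-\Phi(P))$.
\end{proof}

In particular, $\cL w\ge0$ whenever $T$ is never worse than the MLE.

\subsection{A semigroup of positive linear operators}

\begin{lemma}\label{lemma.process}
There is a L\'evy process $Y$ with no upward jumps such that $\bE e^{yY(t)}=e^{t\kappa(y)}$ for all $y,t\ge0$.
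\end{lemma}

\begin{proof}
For $\alpha=2$, take Brownian motion with variance $2t$ and drift $-1$. For $\alpha<2$,
\begin{equation}
\kappa(y)=\frac{\alpha}{\Gamma(2-\alpha)}\int_0^\infty\big(e^{-uy}-1+y(1-e^{-u})\big)\frac{du}{u^{1+\alpha}},
\end{equation}
because both sides vanish at $0$ and $1$ and have second derivative $\alpha y^{\alpha-2}$. This is the L\'evy--Khintchine exponent of a stable process with drift and only downward jumps. Its exponential moments are as stated by~\cite[Thm.~25.17]{Sato}.
\end{proof}

Let $W(t)=(W_1(t),\ldots,W_S(t))$ consist of independent copies of $e^{Y(t)}$. Then $\bE W(t)^y=e^{t\Phi(y/n)}$ for $|y|=n$, and so
\begin{equation}\label{eqn.semigroup}
e^{t\cG}\varphi(p)=\sum_yc_ye^{t\Phi(y/n)}p^y=\bE\,\varphi(pW(t)).
\end{equation}
Thus $e^{t\cG}$ preserves the nonnegativity of $\varphi$ as a function, whatever the signs of its coefficients. We use this in two ways.

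\begin{lemma}[Minimum principle]\label{lemma.min}
If a generalized form $\varphi$ is nonnegative on $\cM_S$ and vanishes at $P\in\cM_S$, then $\cL\varphi(P)\le0$.
\end{lemma}

\begin{proof}
By homogeneity, $\varphi\ge0$ on $[0,\infty)^S$. At $p=P$, the function of $t$ in~\eqref{eqn.semigroup} is therefore nonnegative, and it vanishes at $t=0$. Its derivative there is $\cG\varphi(P)=-\cL\varphi(P)$.
\end{proof}

\begin{lemma}\label{lemma.decay}
Let $w$ be a form with $w\ge0$ and $\cL w\ge0$ on $\cM_S$. Let $Z(t)=zW(t)$, where $z\in[0,\infty)^S$ is nonzero, and let $\beta,\tau>0$. If $E$ is an event on which $\Phi(Z(t)/|Z(t)|)\le-\beta$ for all $t\le\tau$, then
\begin{equation}
\bE\big[w(Z(\tau))\mathbf 1_E\big]\le e^{-\beta\tau}w(z).
\end{equation}
\end{lemma}

\begin{proof}
For each exponent $x$, the process $e^{-t\Phi(x/n)}Z(t)^x$ is a martingale. By linearity,
\[
e^{\beta t}w(Z(t))-\int_0^te^{\beta s}(\beta w+\cG w)(Z(s))\,ds
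\]
is a right-continuous martingale. Let $\sigma=\inf\{t:\Phi(Z(t)/|Z(t)|)>-\beta\}$. By homogeneity, $\cG w(Z)\le\Phi(Z/|Z|)w(Z)$, so the integrand is nonpositive for $s<\sigma$. Optional stopping gives
\[
\bE\big[e^{\beta(\sigma\wedge\tau)}w(Z(\sigma\wedge\tau))\big]\le w(z).
\]
The claim follows because $w\ge0$, and $\sigma\ge\tau$ on $E$.
\end{proof}

\subsection{Integer and fractional exponents}

All three theorems concern positive solutions of $\cL\varphi>0$. With fractional exponents such solutions always exist. Comparison with one of them, through Lemma~\ref{lemma.min}, shows that $w\ge0$ for every estimator that is never worse than the MLE. This is Theorem~\ref{thm.bias}.

Only solutions with integer exponents correspond to estimators. The solutions we construct have exponents near $n/S$, and these can be taken to be integers when $n/S$ is large. This is Theorem~\ref{thm.inad}.

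When $n/S$ is small, \eqref{eqn.phibound} shows that $\Phi$ is at most about $-n$ at well spread distributions. Lemma~\ref{lemma.decay} then forces $w$ to decay rapidly along the process. We show that a nonzero symmetric polynomial of degree $n$ cannot decay so fast, which gives Theorem~\ref{thm.ad}.

\section{Proof of inadmissibility}\label{sec.inad}

\begin{lemma}\label{lemma.form}
In either case of Theorem~\ref{thm.inad}, there are a form $w$, all of whose exponents have positive coordinates, and a number $\theta>0$ such that $w>0$ and $\cL w\ge\theta w^\sharp$ in the interior of $\cM_S$. In case 1, the coordinates of the exponents lie in $[\lambda-2,\lambda+2]$.
\end{lemma}

To deduce Theorem~\ref{thm.inad}, write $w(p)=\sum_x\binom nxg(x)p^x$ and let $T=\Phi(P_n)+\epsilon g(X)$, where $\epsilon=\theta/\|g\|_\infty$. Since $\bE_Pg(X)^2\le\|g\|_\infty w^\sharp(P)$, Lemma~\ref{lemma.risk} gives
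\begin{equation}
R_P(T)-R_P(\Phi(P_n))\le-\epsilon\theta w^\sharp(P)<0
\end{equation}
in the interior. On the boundary some count is zero, so $g(X)=0$ almost surely. It remains to prove the lemma. We abbreviate $\Psi_S$ to $\Psi$.

\subsection{Proof of Lemma~\ref{lemma.form} when $\lambda\ge3$ is an integer}

For $k=1,2$ put
\[
r_k(p)=\sum_{i\ne j}(p_i/p_j)^k,\qquad J_k=\psi(1+k/\lambda)+\psi(1-k/\lambda).
\]
By~\eqref{eqn.psi}, $0<J_1\le J_2\le8/9$. Let $\eta=J_1/(2J_2)$, and define
\begin{equation}
w(p)=(p_1\cdots p_S)^\lambda\,(K-r_1+\eta r_2),
\end{equation}
with $K$ to be chosen. This form has the required exponents. By~\eqref{eqn.Lpsi},
\begin{equation}
\cL w=\lambda^\alpha(p_1\cdots p_S)^\lambda\,r_2\left(\frac{K\Psi}{r_2}+\Xi\right),\qquad
\Xi\triangleq(J_1-\Psi)\frac{r_1}{r_2}+\eta(\Psi-J_2).
\end{equation}

At the uniform distribution, $\Xi=J_1/2$. As $P$ approaches the boundary, $r_2\to\infty$, $r_1/r_2\le S/\sqrt{r_2}\to0$, and $\liminf\Psi\ge\psi(0)=1$. Hence $\liminf\Xi\ge\eta/9$ there.

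For a small $\theta_0>0$, the set $\{\Xi\le\theta_0\}$ is thus a compact subset of the interior that omits the uniform distribution. On this set $\Psi/r_2$ is bounded away from zero. For large $K$ we therefore have $K\Psi/r_2+\Xi\ge\theta_0$ throughout the interior. Also $w>0$ there for large $K$, because $r_1\le S\sqrt{r_2}$. Finally, $1\le r_1\le r_2$ gives $w^\sharp\le(K+2)(p_1\cdots p_S)^\lambda r_2$. \qed

\subsection{Proof of Lemma~\ref{lemma.form} when $\lambda$ is large}

In this subsection $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\alpha$. Let
\[
V(u)=1+(\cosh u-2)^2=\sum_{j=-2}^2a_je^{ju},\qquad a_0=\tfrac{11}2,\quad a_{\pm1}=-2,\quad a_{\pm2}=\tfrac14.
\]
The function $V''/V$ is smooth, even and bounded, and equals $-1$ at the origin. We have
\begin{equation}\label{eqn.V}
\frac{V''(u)}{V(u)}\le-1+C(u^2\wedge1),\qquad\sum_j|a_j|e^{ju}\le CV(u).
\end{equation}

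Let $m$ be a positive integer, to be chosen, and assume $\lambda\ge6m^2$. Choose an integer vector $x^*$ with $|x^*|=n$ and $|x_i^*-\lambda|\le1$ for all $i$. Let $B=\lfloor S/2\rfloor\ge S/3$, and define
\begin{equation}
w(p)=p^{x^*}\prod_{b=1}^BV(m\ell_b),\qquad\ell_b=\ln\frac{p_{2b-1}}{p_{2b}}.
\end{equation}
This is a form. Its exponents $x(j)$, indexed by $j\in\{-2,\ldots,2\}^B$, are obtained from $x^*$ by moving $mj_b$ units from coordinate $2b$ to coordinate $2b-1$, and all their coordinates are positive. In the interior $w>0$, and $w^\sharp\le C^Bw$ by~\eqref{eqn.V}.

By Taylor's formula and $\lambda\ge6m^2$, the $b$th pair of letters contributes
\[
\frac{\alpha m^2j_b^2}{\lambda^2}+O\Big(\frac m{\lambda^2}\Big)
\]
to $\Psi(x(j)/n)$, and this contribution depends on $j_b$ alone. An unpaired letter contributes $O(\lambda^{-2})$.

Put $\omega_b(k)=a_ke^{km\ell_b}/V(m\ell_b)$. These signed weights have sum $1$, absolute sum at most $C$, and second moment $V''(m\ell_b)/V(m\ell_b)$. Averaging each contribution over its own index, we obtain from~\eqref{eqn.Lpsi} and~\eqref{eqn.V} that
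\begin{align}
\frac{\cL w(P)}{\lambda^\alpha w(P)}
&=\Psi(P)-\sum_j\Big(\prod_b\omega_b(j_b)\Big)\Psi(x(j)/n)\\
&\ge\Psi(P)-\frac{\alpha m^2}{\lambda^2}\sum_b\frac{V''(m\ell_b)}{V(m\ell_b)}-\frac{CSm}{\lambda^2}\\
&\ge\Psi(P)-\frac{Cm^4}{\lambda^2}\sum_b(\ell_b^2\wedge1)+\frac{Sm}{\lambda^2}\Big(\frac{\alpha m}3-C\Big).\label{eqn.pairs}
\end{align}

By~\eqref{eqn.psi} and strict convexity, $\psi(z)\ge c((\ln z)^2\wedge1)$. In the $b$th pair, at least one letter has $|\ln(Sp_i)|\ge|\ell_b|/2$. Hence $\Psi(P)\ge(c/4)\sum_b(\ell_b^2\wedge1)$.

First choose $m$ so that the last term of~\eqref{eqn.pairs} is positive. Then choose $C_\alpha\ge6m^2$ so that $Cm^4/C_\alpha^2\le c/4$. For $\lambda\ge C_\alpha$, the ratio $\cL w/w$ has a positive lower bound in the interior. Together with $w^\sharp\le C^Bw$, this proves the lemma. \qed

\section{Proof of the bias theorem}\label{sec.bias}

\subsection{A comparison function}

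Let $\rho(P)=1-\max_ip_i$. In this section constants may depend on $n$, $S$ and $\alpha$.

\begin{lemma}\label{lemma.barrier}
For every $n\ge2$ and $S\ge2$, there is a generalized form $q$ such that $q\ge S^{-n}\sqrt\rho$ on $\cM_S$, and $\cL q(P)>0$ whenever $P$ is not a vertex.
\end{lemma}

\begin{proof}
\emph{Near the vertices.} Let
\[
q_1(p)=\sum_{i\ne j}p_i^{n-1/2}p_j^{1/2}.
\]
Then $q_1\ge S^{-n}\sqrt\rho$, and $\cL q_1=(\Phi-\kappa(n-\frac12)-\kappa(\frac12))\,q_1$. At a vertex, $\Phi=\kappa(n)>\kappa(n-\frac12)+\kappa(\frac12)$ by strict convexity. So for some $c>0$,
\begin{equation}\label{eqn.vertex}
\cL q_1\ge c\sqrt\rho\qquad\text{when $\rho$ is small.}
\end{equation}

\emph{On one face.} Let $I$ be a set of $s\ge2$ letters. Apply case 1 of Lemma~\ref{lemma.form} to the alphabet $I$ with sample size $N=6ns$. By~\eqref{eqn.Lpsi}, the resulting polynomial $\sum_xc_xQ^x$ satisfies
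\begin{equation}\label{eqn.face}
\sum_xc_xQ^x>0,\qquad\sum_xc_x\big(\Psi_s(Q)-\Psi_s(x/N)\big)Q^x>0
\end{equation}
for every distribution $Q$ with support $I$. Define
\[
q_I(p)=\sum_xc_x\prod_{i\in I}p_i^{nx_i/N}.
\]
This is a nonnegative generalized form of degree $n$. Both $q_I(P)$ and $\cL q_I(P)$ vanish unless the support of $P$ contains $I$.

Suppose that $P$ has support exactly $I$, and let $Q_i\propto p_i^{n/N}$. When the $p_i$ are listed in decreasing order, the ratios $Q_i/p_i$ are nondecreasing. Hence $P$ majorizes $Q$, and $\Psi_s(P)\ge\Psi_s(Q)$ by convexity. By~\eqref{eqn.scaling} on the alphabet $I$, the number $\cL q_I(P)$ is a positive multiple of
\[
\sum_xc_x\big(\Psi_s(P)-\Psi_s(x/N)\big)Q^x.
\]
It follows from~\eqref{eqn.face} that $\cL q_I(P)>0$.

Moreover, $x_i/N\le(6n+2)/(6ns)\le2/3$. Every exponent $y$ of $q_I$ therefore has $n-y_i\ge2/3$ for all $i$, which gives
\begin{equation}\label{eqn.small}
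\cL q_I=O(\rho^{2/3}).
\end{equation}

\emph{Combining the faces.} For $s=2,\ldots,S$, set
\[
q_s=q_{s-1}+K_s\sum_{|I|=s}q_I.
\]
We choose $K_s>0$ inductively so that $\cL q_s(P)>0$ whenever $P$ has support size between $2$ and $s$.

By~\eqref{eqn.vertex} and~\eqref{eqn.small}, $\cL q_{s-1}>0$ in a punctured neighborhood of each vertex. Consider the set of $P$ with support size between $2$ and $s$ at which $\cL q_{s-1}(P)\le0$. It is therefore compact, and by induction all its points have support size exactly $s$. The continuous function $\sum_{|I|=s}\cL q_I$ is positive at distributions of support size $s$, and zero at those of smaller support. So any sufficiently large $K_s$ works. Take $q=q_S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.bias}}

Let $T$ be an estimator of $\Phi(P)$ that is never worse than the MLE, and let $w$ be as in Lemma~\ref{lemma.risk}. Then
\begin{equation}\label{eqn.dom}
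2\cL w(P)\ge\bE_P(T-\Phi(P_n))^2\ge0.
\end{equation}
We must show that $w\ge0$. The MLE has zero risk at the vertices, so $w$ vanishes there. If $n=1$, then $w$ is linear and hence identically zero.

Let $n\ge2$, and take $q$ from Lemma~\ref{lemma.barrier}. Since $w$ is a polynomial, $w=O(\rho)$, and so $w/q\to0$ at the vertices. If $w$ were negative somewhere, $w/q$ would attain a negative minimum $-M$ at some $P$ that is not a vertex. Then $\varphi=w+Mq$ would be nonnegative on $\cM_S$ and zero at $P$, while
\[
\cL\varphi(P)\ge M\,\cL q(P)>0.
\]
This contradicts Lemma~\ref{lemma.min}. Hence $w\ge0$.

Finally, if $w(P)=0$, then Lemma~\ref{lemma.min} gives $\cL w(P)\le0$. By~\eqref{eqn.dom}, $T=\Phi(P_n)$ almost surely under $P$. \qed

\section{Proof of admissibility}\label{sec.ad}

\subsection{Auxiliary lemmas}

We will start the process with $n$ coordinates whose values we vary, and $S-n$ very small coordinates that carry most of the mass. The first two lemmas say that a symmetric form can be recovered from the $n$ variable coordinates at a cost $e^{O(n)}$, regardless of $S$. For a form $w$, put
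\[
\|w\|\triangleq\max\{|w(z)|:z\in[0,1]^S,\ |z|\le2n\}.
\]

\begin{lemma}\label{lemma.transfer}
Let $S>n$, let $w$ be a symmetric form, and let $d\in[0,1]^{S-n}$ satisfy $|d|\le2n$. Then the polynomial $\xi\mapsto w(\xi,d)$ in $n$ variables has a coefficient of absolute value at least $e^{-11n}\|w\|$.
\end{lemma}

\begin{lemma}\label{lemma.legendre}
If $f$ is a polynomial of total degree at most $n$ in $n$ variables, then each of its coefficients has absolute value at most $e^{5n}\int_{[0,1]^n}|f|$.
\end{lemma}

The next two lemmas control the two groups of coordinates. Let $\mu\triangleq-\min_{y\ge0}\kappa(y)$.

\begin{lemma}\label{lemma.confine}
We have $0<\mu<1$. For every $\epsilon>0$ and all sufficiently large $\tau$,
\[
\bP\Big(\sup_{t\le\tau}|Y(t)|\le\epsilon\tau\Big)\ge\tfrac12e^{-(\mu+\epsilon)\tau}.
\]
\end{lemma}

\begin{lemma}\label{lemma.dust}
Let $S>n\ge2$, $\tau>0$ and $0<v\le1$, and suppose that $\gamma\triangleq n/(S-n)\le v^2e^{-2\tau}/100$. With probability at least $e^{-n}$,
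\begin{equation}\label{eqn.dust}
\max_{i>n}\gamma W_i(t)\le v\quad\text{and}\quad\frac n2\le\sum_{i>n}\gamma W_i(t)\le\frac{3n}2\qquad\text{for all }t\le\tau.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm.ad}}

Let $T$ be never worse than the MLE, with associated form $w$. By~\eqref{eqn.dom}, it suffices to prove that $w=0$. This was done above for $n=1$, so let $n\ge2$.

We know that $w\ge0$ and $\cL w\ge0$. Averaging $w$ over permutations of the letters preserves both properties. Since $w\ge0$, the average vanishes only if $w$ does. We may therefore assume that $w$ is symmetric.

Set $\epsilon=(1-\mu)/8$. Fix $\tau$, depending only on $\alpha$, so large that Lemma~\ref{lemma.confine} applies and
\begin{equation}\label{eqn.tau}
4\epsilon\tau-2v\tau>18,\qquad\text{where }v\triangleq e^{-\epsilon\tau}.
\end{equation}
In particular $v<1/2$. Choose $c_\alpha\in(0,1)$ so that $n\le c_\alpha S$ implies the condition on $\gamma$ in Lemma~\ref{lemma.dust}.

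Let $E$ be the event that~\eqref{eqn.dust} holds and that $v\le W_i(t)\le1/v$ for all $i\le n$ and $t\le\tau$. By independence,
\begin{equation}\label{eqn.probE}
\bP(E)\ge e^{-2n}e^{-(\mu+\epsilon)\tau n}.
\end{equation}

For $\xi\in[0,1]^n$, let
\[
z_\xi=(v^2\xi_1,\ldots,v^2\xi_n,\gamma,\ldots,\gamma).
\]
Then $z_\xi\in[0,1]^S$ and $|z_\xi|\le2n$, so $w(z_\xi)\le\|w\|$. On $E$, and for $t\le\tau$, the coordinates of $z_\xi W(t)$ are at most $v$ and their sum is at least $n/2$. By~\eqref{eqn.phibound}, Lemma~\ref{lemma.decay} applies with $\beta=n(1-2v)$. It gives
\begin{equation}\label{eqn.upper}
\bE\big[w(z_\xi W(\tau))\mathbf 1_E\big]\le e^{-(1-2v)\tau n}\|w\|.
\end{equation}

Now fix an outcome in $E$, and let $d=(\gamma W_i(\tau))_{i>n}$. This vector satisfies the hypotheses of Lemma~\ref{lemma.transfer}. The polynomial $\xi\mapsto w(z_\xi W(\tau))$ is obtained from $\xi\mapsto w(\xi,d)$ by multiplying each variable $\xi_i$ by $v^2W_i(\tau)\ge v^3$. It therefore has a coefficient of absolute value at least $v^{3n}e^{-11n}\|w\|$. Since $w\ge0$, Lemma~\ref{lemma.legendre} yields
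\begin{equation}\label{eqn.lower}
\int_{[0,1]^n}w(z_\xi W(\tau))\,d\xi\ge e^{-16n}e^{-3\epsilon\tau n}\|w\|\qquad\text{on }E.
\end{equation}

The event $E$ does not depend on $\xi$. Integrating~\eqref{eqn.upper} over $\xi$, and using~\eqref{eqn.probE} and~\eqref{eqn.lower}, we obtain
\[
\exp\Big(n\big[(1-\mu-4\epsilon)\tau-2v\tau-18\big]\Big)\,\|w\|\le\|w\|.
\]
Since $1-\mu-4\epsilon=4\epsilon$, the exponent is positive by~\eqref{eqn.tau}. Hence $\|w\|=0$, and so $w=0$. \qed

\appendices
\section{Proofs of auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lemma.transfer}}

Fix $z\in[0,1]^S$ with $|z|\le2n$. The function
\[
A(u)=\frac{\prod_{i=1}^S(1+uz_i)}{\prod_{j=1}^{S-n}(1+ud_j)}
\]
is analytic in the open unit disc. Since $|\ln(1+a)|\le2|a|$ for complex $|a|\le1/2$, we have
\[
e^{-4n}\le|A(u)|\le e^{4n}\qquad\text{for }|u|\le1/2.
\]
Let $A_n$ be the Taylor polynomial of $A$ of degree $n$ at the origin. For $|u|\le e^{-9}$, Cauchy's estimates give
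\[
|A(u)-A_n(u)|\le e^{4n}\sum_{k>n}(2e^{-9})^k<e^{-4n}.
\]
So $A_n$ has no zero in this disc. As $A_n(0)=1$, we can write $A_n(u)=\prod_{i=1}^n(1+u\zeta_i)$ with complex numbers $\zeta_i$, possibly zero, of modulus at most $e^9$.

By construction,
\[
\prod_i(1+u\zeta_i)\prod_j(1+ud_j)\equiv\prod_i(1+uz_i)\pmod{u^{n+1}}.
\]
Thus the first $n$ elementary symmetric polynomials take the same values at $(\zeta,d)$ and at $z$. A symmetric polynomial of degree $n$ is a polynomial in these, so $w(z)=w(\zeta,d)$.

The polynomial $w(\cdot,d)$ has at most $\binom{2n}n\le4^n$ monomials, each of modulus at most $e^{9n}$ at $\zeta$. Hence $|w(z)|$ is at most $e^{11n}$ times its largest absolute coefficient. \qed

\subsection{Proof of Lemma~\ref{lemma.legendre}}

The shifted Legendre polynomials
\[
L_k(x)=\sum_{j=0}^k(-1)^{k+j}\binom kj\binom{k+j}jx^j
\]
are orthogonal on $[0,1]$, with $|L_k|\le1$ there and $\int_0^1L_k^2=1/(2k+1)$. The absolute values of the coefficients of $L_k$ sum to at most $8^k$.

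Expand $f(\xi)=\sum_{|k|\le n}b_k\prod_iL_{k_i}(\xi_i)$. There are at most $4^n$ terms, and
\[
|b_k|\le\prod_i(2k_i+1)\int|f|\le3^n\int|f|.
\]
Each monomial coefficient of $f$ is therefore at most $96^n\int|f|\le e^{5n}\int|f|$ in absolute value. \qed

\subsection{Proof of Lemma~\ref{lemma.confine}}

Since $\kappa$ is strictly convex and vanishes at $0$ and $1$, its minimizer $y_*$ lies in $(0,1)$. The identity $y\kappa'(y)-\kappa(y)=y^\alpha$ shows that $\mu=y_*^\alpha\in(0,1)$.

Define the Esscher transform $d\bP^*=e^{y_*Y(\tau)+\mu\tau}\,d\bP$. Under $\bP^*$, the process $(Y(t))_{t\le\tau}$ is a L\'evy process with exponent $\kappa(y_*+\cdot)-\kappa(y_*)$~\cite[Sec.~3.3]{Kyprianou}. It has mean zero and variance $t\kappa''(y_*)$.

Let $D$ be the event in the lemma. By Kolmogorov's maximal inequality,
\[
\bP^*(D)\ge1-\frac{\kappa''(y_*)}{\epsilon^2\tau}\ge\frac12
\]
for large $\tau$. On $D$ the density $d\bP^*/d\bP$ is at most $e^{(\mu+\epsilon)\tau}$, and the bound follows. \qed

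\subsection{Proof of Lemma~\ref{lemma.dust}}

Because $\kappa(1)=0$ and $\kappa(2)\le2$, each $\gamma W_i$ is a nonnegative martingale with
\[
\bE(\gamma W_i(\tau))^2\le\gamma^2e^{2\tau}\le\gamma v^2/100.
\]
By Doob's inequality, it reaches $v$ by time $\tau$ with probability at most $\gamma/100$. The probability that none of the $S-n$ processes does so is at least $(1-\gamma/100)^{S-n}\ge e^{-0.02n}$.

Let $M_i$ be $\gamma W_i$ stopped on reaching $v$. There are no upward jumps, so $M_i$ takes values in $[0,1]$. At time $\tau$ it has mean $\gamma$ and variance at most $\gamma/100$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and independence, we get
\[
\bE\exp\Big(\pm\Big(\sum_{i>n}M_i(\tau)-n\Big)\Big)\le e^{n/100}.
\]
By Doob's inequality again, $\sum_{i>n}M_i(t)$ leaves $[n/2,3n/2]$ by time $\tau$ with probability at most $2e^{-0.49n}$.

If no process is stopped and the sum stays in this interval, then~\eqref{eqn.dust} holds. For $n\ge2$ this has probability at least
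\[
e^{-0.02n}\big(1-2e^{-0.47n}\big)\ge\tfrac15e^{-0.02n}\ge e^{-n}.
\]
This proves the lemma. \qed

\end{document}
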